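# A Sketched Proximal Point Algorithm for Saddle-Point Problems with Linear Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study smooth, strongly convex-concave finite sums in which each of the $n$ components depends on the $d$ variables through a few linear predictors. Policy evaluation and AUC maximization have this form, and it is what makes the proximal step of Point-SAGA cheap. With condition number $\kappa$, Point-SAGA and the other fastest variance-reduced methods spend $O(nd+\sqrt n\,d\,\kappa)$ arithmetic operations to halve the error. We give an algorithm that spends $n(d+\kappa)(d\kappa)^{o(1)}$, for arbitrary smooth losses. The dimension and the condition number therefore add instead of multiplying. When $n$, $d$ and $\kappa$ are comparable, the cost falls from $n^{5/2}$ to $n^{2+o(1)}$, which is almost the cost of reading the data. The main step shows that a nonlinear monotone proximal problem can be solved through random sketches whose dimension is almost linear in its condition number.

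## 1 Introduction

This paper concerns the problem

$$
\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}}\ f(x,y)\triangleq\frac1n\sum_{i=1}^n\psi_i(A_i^\top x,B_i^\top y)+\frac\lambda2\|x\|^2-\frac\lambda2\|y\|^2+c_x^\top x-c_y^\top y. \tag{1}
$$

The data matrices $A_i$ and $B_i$ have at most $r=O(1)$ columns in total. The losses $\psi_i$ are smooth, but need not be quadratic or bilinear. We write $z=(x,y)$ and $d=d_x+d_y$, and we seek the saddle point $z^*$. Policy evaluation [9] and AUC maximization [10] are examples of (1).

Palaniappan and Bach [2] brought variance reduction to finite-sum saddle-point problems. Luo, Chen, Li, Xie and Zhang [1] extended Point-SAGA [3] to this setting and proved that $O((n+\sqrt n\kappa)\log(1/\epsilon))$ component proximal steps suffice. They asked whether this rate is optimal. The same rate was later reached with gradients alone [4]. For linear-span methods, it is optimal under mean-square smoothness [6], and $\Omega((n+\kappa)\log(1/\epsilon))$ calls are necessary even if every component is smooth [5].

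These results treat each component as a black box. In the applications that motivate Point-SAGA, however, the proximal step is affordable because the components have the form (1). One step then costs $\Theta(d)$ on dense data, so the running time is $(nd+\sqrt n\,d\kappa)\log(1/\epsilon)$. We ask whether this running time is the best possible for (1).

It is not. Our main result, Theorem 2, solves (1) in time

$$
n(d+\kappa)\,(d\kappa)^{o(1)}\log(1/\epsilon).
$$

Up to the subpolynomial factor, the algorithm reads the data and evaluates the $n$ losses $\kappa$ times. It runs in almost linear time whenever $\kappa\le d$, whereas the earlier bounds require $\kappa\le\sqrt n$. To our knowledge, no such bound was known for nonlinear losses. We also prove three further results.

- The time of $\sqrt\kappa\,(d\kappa)^{o(1)}$ passes over the data suffices in every dimension.
- For quadratic losses, $\widetilde O(n+(n\kappa)^{2/3})$ vector operations suffice. This improves on $n+\sqrt n\kappa$ throughout the ill-conditioned range $\kappa\gg\sqrt n$.
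- A general $\mu$-strongly monotone equation with smoothness matrix $M$ can be solved with $(\operatorname{tr}M/\mu)^{1+o(1)}\log(1/\epsilon)$ scalar queries.

Section 2 fixes the setting. Section 3 describes the algorithm and compares it with earlier work. Section 4 states the main guarantees, Section 5 extends them, and Section 6 applies them to policy evaluation. Section 7 lists open questions. All proofs are in the appendix.

## 2 Notation and Preliminaries

We use $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Time means the number of exact real arithmetic operations. Constants in $O(\cdot)$ may depend on $r$. The gradient operator of $f$ is $g=(\partial_xf,-\partial_yf)$.

**Assumption 1.** The average $\frac1n\sum_i\psi_i(A_i^\top x,B_i^\top y)$ is convex-concave, and $f$ is $\mu$-strongly convex-concave. Here $\mu>0$ and $\mu\ge\lambda\ge0$.

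**Assumption 2.** For each $i$ we have $\|A_i\|,\|B_i\|\le1$. The gradient $\nabla\psi_i$ is $L$-Lipschitz, with $L\ge\mu$, and can be evaluated in $O(1)$ time.

We put $\kappa=rL/\mu$. One may always make the columns of $A_i$ and of $B_i$ orthonormal by a linear change of variables in $\psi_i$. Then $\kappa$ agrees with the condition number of [1] up to a constant. Individual components need not be convex-concave.

Our algorithm is recursive, so we need a class of problems that the recursion preserves.

**Definition 1.** An operator $a:\mathbb R^D\to\mathbb R^D$ has *size* $\ell$ if it is monotone and can be written as

$$
a(z)=c+\Phi^\top h(\Phi z),\qquad \Phi\in\mathbb R^{N\times D},\quad\|\Phi\|_F^2\le\ell,
$$

where $h:\mathbb R^N\to\mathbb R^N$ is $1$-Lipschitz. A tuple $(a,\ell,\lambda,\mu)$ is an *instance* if $a$ has size $\ell$, the operator $g(z)=\lambda z+a(z)$ is $\mu$-strongly monotone, $\mu>0$, and $0\le\lambda\le\mu\le\ell$.

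The operator $g$ of an instance is $(\lambda+\ell)$-Lipschitz and has a unique zero $z^*$.

**Lemma 1 (normal form).** Under Assumptions 1 and 2, the gradient operator of (1) comes from an instance with $\ell=rL$ and $N\le rn$. Its map $h$ can be evaluated in $O(n)$ time.

The next lemma is a standard property of inexact proximal steps [11].

**Lemma 2 (inexact proximal step).** Let $0<\gamma\mu\le1$ and $v^*+\gamma g(v^*)=z$. If $\|v-v^*\|\le\frac{\gamma\mu}8\|z-v^*\|$, then

$$
\|v-z^*\|\le\Big(1-\frac{\gamma\mu}4\Big)\|z-z^*\|.
$$

For random $v$, the same implication holds in root mean square.

A *sketch* $\Pi\in\mathbb R^{s\times D}$ is the following random map. It pads a vector with zeros to the next power of two $\bar D$, multiplies the coordinates by independent random signs, and applies the orthogonal Hadamard transform. It then samples $s$ coordinates independently and uniformly and scales them by $\sqrt{\bar D/s}$. Applying $\Pi$ or $\Pi^\top$ takes $O(D\log(2D)+s)$ time.

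Fix $\delta=10^{-3}$. We say that $\Pi$ *embeds* a subspace $W$ if

$$
|\langle\Pi w_1,\Pi w_2\rangle-\langle w_1,w_2\rangle|\le\delta\|w_1\|\|w_2\|\qquad\text{for all }w_1,w_2\in W.
$$

**Lemma 3 (embedding many subspaces [16, 17]).** There is an absolute constant $C_0$ with the following property. Fix $F$ subspaces of $\mathbb R^D$ of dimension at most $k$, and let $0<p\le1/2$. If

$$
s\ge C_0\big(k+\log(F/p)\big)\log^4(2D/p),
$$

then $\Pi$ embeds all of them with probability at least $1-p$.

## 3 Methodology

### 3.1 The sketched proximal point algorithm

The proximal point $v^*$ of Lemma 2 is the fixed point of

$$
T(v)=\frac{z-\gamma a(v)}{1+\gamma\lambda}. \tag{2}
$$

Given an estimate $v$ of $v^*$, we draw a sketch $\Pi$ and take the step

$$
\xi=\Pi\big(T(v+\Pi^\top\xi)-v\big),\qquad v^+=T(v+\Pi^\top\xi). \tag{3}
$$

The first equation determines $\xi\in\mathbb R^s$. It is again a strongly monotone equation with linear predictors, and its data matrix is a multiple of $\Phi\Pi^\top$. Once this matrix has been formed, one evaluation costs $O(ns)$ rather than $O(nd)$. The new estimate is the image of $v+\Pi^\top\xi$ under $T$. The point $v+\Pi^\top\xi$ itself may be far from $v^*$.

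We alternate two reductions. A proximal step lowers the condition number, and a sketch then lowers the dimension to about the new condition number. The parameters are fixed from the original $d$ and $\kappa$:

$$
\Lambda=\log(8d\kappa),\qquad m=\Big\lceil\sqrt{\Lambda/\log\Lambda}\Big\rceil,\qquad \beta=\min\{d,\kappa\}^{1/m},
$$

$$
\tau_j=\beta^j,\qquad s_j=\lceil C_2\tau_j\Lambda^5\rceil\quad(0\le j\le m),\qquad\theta=\frac1{30\kappa}.
$$

Here $C_2$ is a sufficiently large absolute constant.

**Algorithm 1.** $\mathrm{SPP}_j(a,\ell,\lambda,\mu;z)$

1. If $j=-1$, repeat $z\leftarrow z-(\lambda z+a(z))/9$ for $\lceil18\log(1/\theta)\rceil$ steps and return $z$.
2. Set $\gamma=\tau_j/\ell$, $K=\lceil4\log(1/\theta)/(\gamma\mu)\rceil$ and $J=\lceil\log_2(8/(\gamma\mu))\rceil$.
3. Repeat $K$ times:
   - Define $T$ by (2) and set $v\leftarrow z$.
   - Repeat $J$ times:
     - Draw a fresh sketch $\Pi$ with $s_j$ rows.
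     - Form the operator $\hat a(\xi)=\Pi\big(v-T(v+\Pi^\top\xi)\big)$.
     - Compute $\hat\xi=\mathrm{SPP}_{j-1}(\hat a,2\tau_j,1,1;0)$.
     - Set $v\leftarrow T(v+\Pi^\top\hat\xi)$.
   - Set $z\leftarrow v$.
4. Return $z$.

The full method runs in rounds. Round $t$ calls $\mathrm{SPP}_m$ on the original instance, starting from $z^t$. The next iterate $z^{t+1}$ is whichever of the output and $z^t$ has the smaller value of $\|g\|$.

Up to subpolynomial factors, level $j$ performs $\kappa/\tau_j$ steps, and for $j<m$ each of them costs $n\tau_j$. Every lower level therefore costs about $n\kappa$, and the top level costs about $n\max\{d,\kappa\}$.

### 3.2 Relation to other algorithms

Table 1 compares running times. We write $\chi$ for a factor of the form

$$
\chi=\exp\Big(O\big(\sqrt{\Lambda\log\Lambda}\big)\Big)=(d\kappa)^{o(1)}.
$$

**Table 1.** Time to solve (1) on dense data. The factor $\log(1/\epsilon)$ is omitted.

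| Algorithm | Time |
|---|---|
| Extragradient | $O(nd\kappa)$ |
| SVRG/SAGA [2] | $O(nd+d\kappa^2)$ |
| SVRG/SAGA with catalyst [2] | $\widetilde O(nd+\sqrt n\,d\kappa)$ |
| Point-SAGA [1], variance-reduced extragradient [4] | $O(nd+\sqrt n\,d\kappa)$ |
| **Theorem 2** | $(nd+n\kappa)\chi$ |
| **Corollary 1** | $nd\sqrt\kappa\,\chi$ |
| **Theorem 3** (quadratic losses) | $\widetilde O(nd+(n\kappa)^{2/3}d)$ |

These bounds are consistent with the oracle lower bounds of [5, 6, 7]. Algorithm 1 evaluates the losses more often than Point-SAGA does, but it makes most of those evaluations on compressed features.

Several ingredients come from earlier work. For convex minimization, step (3) corresponds to the iterative dual random projection of Zhang et al. [12], a relative of the iterative Hessian sketch [13]. Recursive sketched preconditioning was developed for dense linear systems by Dereziński and Sidford [14]. Their running times also depend on an average of singular values, and theirs is the closest earlier result in the linear case. Embedding the Lipschitz image of a low-dimensional ball through a net is the method of Bora et al. [15]. Our contribution is to prove that (3) contracts for nonlinear monotone operators at almost linear sketch size, and to derive the running times above.

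## 4 Convergence Analysis

The obstacle is the one identified in [1]: the gradient operator of a convex-concave function is much less cocoercive than the gradient of a convex function. Informally, suppose that $-T$ has size $\tau$. A spectral analysis of the sketch leaves an error of $\tau/s$ times the squared change in $h$. For convex losses, cocoercivity absorbs this error once $s\gg\tau$. Lipschitz continuity alone loses another factor $\tau$ and leads to $s\gg\tau^2$, which is too large for our recursion.

We avoid this loss as follows. Only $O(\tau)$ singular directions of $\Phi$ are large, so the possible errors lie close to a nonlinear set of dimension $O(\tau)$. This set need not lie near a single small subspace. It does lie near a union of $e^{O(\tau\log(2\tau))}$ small subspaces, and one sketch embeds all of them.

**Theorem 1 (contraction of the sketched step).** There is an absolute constant $C_1$ with the following property. Let $-T:\mathbb R^D\to\mathbb R^D$ have size $\tau\ge1$, and let $v^*$ be the fixed point of $T$. Fix $v\in\mathbb R^D$ and $0<p\le1/2$. Draw a sketch $\Pi$ with

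$$
s\ge C_1\tau\log^5(2\tau D/p)
$$

rows, and put $\hat a(\xi)=\Pi(v-T(v+\Pi^\top\xi))$. With probability at least $1-p$, both of the following hold.

1. The operator $\hat a$ has size $2\tau$.
2. Let $\xi^*$ solve $\xi+\hat a(\xi)=0$. Every $\hat\xi$ with $\|\hat\xi-\xi^*\|\le\|\xi^*\|/(30\tau)$ satisfies

$$
\|T(v+\Pi^\top\hat\xi)-v^*\|\le\tfrac12\|v-v^*\|.
$$

Applying Theorem 1 at every level gives the main result.

**Theorem 2.** Suppose that Assumptions 1 and 2 hold. Each round of the method takes at most $n(d+\kappa)\chi$ time, and

$$
\mathbb E\|z^t-z^*\|^2\le2^{-t}(1+\kappa)^2\|z^0-z^*\|^2.
$$

Consequently, for $0<\epsilon\le1/2$, the method finds a point $z$ with

$$
\mathbb E\|z-z^*\|^2\le\epsilon\|z^0-z^*\|^2 \tag{4}
$$

in time $n(d+\kappa)\chi\log(1/\epsilon)$.

Theorem 2 is most useful in high dimension, and cutting-plane methods are most useful in low dimension. Together they give the square-root dependence on $\kappa$ that is familiar from accelerated minimization.

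**Corollary 1.** Under Assumptions 1 and 2, guarantee (4) can be reached in expected time $nd\sqrt\kappa\,\chi\log(1/\epsilon)$.

We do not prove a matching lower bound, but the term $n\kappa$ meets a natural barrier. For a dense $G\in\mathbb R^{n\times n}$, the function $\frac12\|x\|^2+y^\top(Gx-b)-\frac12\|y\|^2$ has the form (1) with $d=2n$ and $\kappa=O(1+n\|G\|)$. Theorem 2 gives time $n^2(1+\|G\|)\chi$, which is the cost of conjugate gradients up to $\chi$. A polynomial improvement in this regime would beat conjugate gradients on dense systems, and that method is optimal among matrix-vector algorithms [8].

## 5 Extensions

### 5.1 Quadratic losses

Theorem 2 improves on Point-SAGA when $d\gg\sqrt n$. For quadratic losses, a simpler method gives an improvement in every dimension. It treats the dominant feature directions exactly and samples the rest. This adapts the low-rank preconditioning of SVRG in [18] to nonsymmetric systems.

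**Theorem 3.** Suppose that Assumptions 1 and 2 hold and that every $\psi_i$ is quadratic. Then (4) can be reached in time

$$
O\Big(\big(n+(n\kappa)^{2/3}\big)\,d\,\log(2\kappa)\log(1/\epsilon)\Big).
$$

### 5.2 Directional derivatives

Algorithm 1 also applies to black-box problems. A *scalar query* returns $\langle w,g(z)\rangle$ for chosen vectors $w$ and $z$. For a saddle function, this is one directional derivative. Write $\|w\|_M^2=w^\top Mw$.

**Theorem 4.** Let $g:\mathbb R^d\to\mathbb R^d$ be $\mu$-strongly monotone. Suppose that some positive definite $M$ with $\operatorname{tr}M\le\kappa\mu$ satisfies

$$
\|g(z)-g(z')\|_{M^{-1}}\le\|z-z'\|_M\qquad\text{for all }z,z'.
$$

Given $\mu$ and $\kappa$, but not $M$, one can reach (4) with $\kappa^{1+o(1)}\log(1/\epsilon)$ scalar queries.

The standard bound for extragradient is $O((d\|M\|/\mu)\log(1/\epsilon))$ scalar queries. Theorem 4 replaces the largest eigenvalue of $M$ by the average eigenvalue. Randomized coordinate descent gives this gain over gradient descent in convex minimization [19]. Theorem 4 gives it for monotone equations.

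### 5.3 Convex-concave case

**Corollary 2.** Suppose that Assumption 2 holds, $\lambda=0$, and $f$ is convex-concave with a saddle point within distance $R$ of $z^0$. For $0<\epsilon\le LR$, a point with $\mathbb E\|\nabla f(z)\|\le\epsilon$ can be found in time $n(d+LR/\epsilon)^{1+o(1)}$.

For comparison, the oracle-optimal method of [7] uses $O(n+\sqrt nLR/\epsilon)$ component evaluations. On (1) this takes time $O(nd+\sqrt n\,dLR/\epsilon)$.

## 6 Application to Policy Evaluation

Consider $n$ transitions with features $\phi_i,\phi_i'$ of norm at most one, rewards $R_i$ and discount factor $\eta\in[0,1]$. The regularized projected Bellman error used in [1, 9] leads to the components

$$
f_i(x,y)=\frac{\mu_x}2\|x\|^2-(\phi_i^\top y)(\phi_i-\eta\phi_i')^\top x-\frac12(\phi_i^\top y)^2+R_i\phi_i^\top y-\frac{\mu_y}2\|y\|^2.
$$

In the variables $\sqrt{\mu_x}\,x$ and $\sqrt{\mu_y}\,y$, this is (1) with $\lambda=\mu=1$, $A_i=(\phi_i-\eta\phi_i')/2$, $B_i=\phi_i$ and

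$$
\psi_i(s,t)=-\frac{2st}{\sqrt{\mu_x\mu_y}}-\frac{t^2}{2\mu_y}+\frac{R_it}{\sqrt{\mu_y}}.
$$

Hence $\kappa=O(1+1/\sqrt{\mu_x\mu_y}+1/\mu_y)$. Theorems 2 and 3 give the running time

$$
\Big(nd+\min\big\{n\kappa,\ (n\kappa)^{2/3}d\big\}\Big)\chi\log(1/\epsilon).
$$

The transitions are arbitrary, so this covers off-policy data. The bound from Theorem 2 also remains valid when the square in $\psi_i$ is replaced by any convex loss with the same smoothness.

## 7 Conclusion and Future Works

For saddle-point problems with linear predictors, the product $\sqrt n\,d\kappa$ in the running time of variance-reduced methods can be replaced by $n\kappa$, up to a subpolynomial factor. The result is asymptotic. Our constants and logarithmic factors are large, and we make no claim about practical speed.

It would be useful to replace $\chi$ by a polylogarithmic factor, to exploit sparse features, and to allow constraints. For nonquadratic losses with $d\le\sqrt n$ and $\kappa\le n$, our bounds do not improve on Point-SAGA, and this range remains open.

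## A Proof of Lemma 1

Let $U_i=\operatorname{diag}(A_i,B_i)$ and $c=(c_x,c_y)$. Let $q_i$ be the gradient of $\psi_i$ with the sign of its second block reversed. Then $g(z)=\lambda z+a(z)$, where

$$
a(z)=c+\frac1n\sum_{i=1}^nU_iq_i(U_i^\top z).
$$

Let $\Phi$ stack the blocks $\sqrt{L/n}\,U_i^\top$. Let $h$ act on the $i$-th block by $u\mapsto q_i(\sqrt{n/L}\,u)/\sqrt{nL}$. Then $h$ is $1$-Lipschitz, $a(z)=c+\Phi^\top h(\Phi z)$, and $\|\Phi\|_F^2\le rL$.

The gradient operator of a convex-concave function is monotone, and that of a $\mu$-strongly convex-concave function is $\mu$-strongly monotone [1, Lemma 1]. Assumption 1 therefore gives the required properties of $a$ and $g$. ∎

## B Proof of Lemma 2

Strong monotonicity gives

$$
\langle z-z^*,v^*-z^*\rangle=\|v^*-z^*\|^2+\gamma\langle g(v^*),v^*-z^*\rangle\ge(1+\gamma\mu)\|v^*-z^*\|^2.
$$

Since $\gamma\mu\le1$, it follows that $\|v^*-z^*\|\le(1-\gamma\mu/2)\|z-z^*\|$. In particular, $\|z-v^*\|\le2\|z-z^*\|$. The triangle inequality proves the claim, and Minkowski's inequality proves its random version. ∎

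## C Proof of Lemma 3

A matrix has the restricted isometry property of order $k'$ and level $\varepsilon$ if it preserves the squared norm of every $k'$-sparse vector within a factor $1\pm\varepsilon$. We use two published facts.

- **[16, Theorem 3.1].** Let $\mathcal S$ be a finite set. Suppose that a matrix has this property with order at least $40\log(4|\mathcal S|/\eta)$ and level $\varepsilon/4$. After its columns are multiplied by independent random signs, it preserves all squared norms in $\mathcal S$ within $1\pm\varepsilon$, with probability at least $1-\eta$.
- **[17, Theorem 12.32].** Let $k'\le\bar D$ and $\eta\le1/2$. The rescaled matrix of $s$ independent uniform rows of the Hadamard matrix has this property with order $k'$ and level $\varepsilon$, with probability at least $1-\eta$, whenever $s\ge C_\varepsilon k'\log^4(2\bar D/\eta)$. The constant depends only on $\varepsilon$.

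Choose a $1/4$-net of the unit sphere of each subspace, and let $\mathcal S$ be their union. Then $|\mathcal S|\le F9^k$. Apply the second fact with $\eta=p/2$, level $\delta/8$ and

$$
k'=\min\big\{\bar D,\ \lceil40\log(8|\mathcal S|/p)\rceil\big\}.
$$

If $k'=\bar D$, the sketch already embeds the whole space. Otherwise, the first fact shows that all squared norms in $\mathcal S$ are preserved within $1\pm\delta/2$, with total failure probability at most $p$. The norm of a symmetric bilinear form is at most twice the maximum absolute value of its quadratic form on a $1/4$-net. Hence every subspace is embedded. ∎

## D Proof of Theorem 1

Write $T(\cdot)=c-\Phi^\top h(\Phi\,\cdot)$, where $h$ is $1$-Lipschitz and $\|\Phi\|_F^2\le\tau$. Put $e=v-v^*$, $R=\|e\|$ and $k=\lceil\tau/\delta\rceil$.

**Step 1: the subspaces.** Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\Phi$. Split its singular value decomposition as $\Phi=\Phi_1+\Phi_2$, where $\Phi_1$ contains the first $k$ terms. Then $\|\Phi_2\|^2\le\tau/k\le\delta$. Group the right singular vectors into consecutive blocks of $k$, and call their spans $V_0,V_1,\dots$. The range of $\Phi_1^\top$ lies in $V_0$.

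Let $\mathcal N$ be a $\sqrt\delta R$-net of the ball of radius $6\tau^{3/2}R$ in the range of $\Phi_1$, with

$$
|\mathcal N|\le\big(1+12\tau^{3/2}/\sqrt\delta\big)^k.
$$

If $R=0$, take $\mathcal N=\{0\}$. For $u\in\mathcal N$, define

$$
b_u=\Phi^\top\big(h(\Phi v^*+u)-h(\Phi v^*)\big),\qquad W_u=V_0+\operatorname{span}\{e,b_u\}.
$$

The subspaces $V_j$ and $W_u$ do not depend on $\Pi$. Each has dimension at most $k+2$, and the logarithm of their number is $O(\tau\log(2\tau)+\log D)$. For large $C_1$, Lemma 3 shows that $\Pi$ embeds all of them with probability at least $1-p$. We work on this event from now on.

**Step 2: norm bounds.** Every right singular vector has squared norm at most $2$ after sketching, so

$$
\|\Phi\Pi^\top\|_F^2\le2\tau. \tag{5}
$$

Apart from a constant vector, $\hat a(\xi)$ equals $\Pi\Phi^\top h(\Phi v+\Phi\Pi^\top\xi)$. It is monotone because $-T$ is monotone. With (5), this proves part 1.

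Decompose $\Phi_2$ into its blocks and apply the Cauchy–Schwarz inequality. This gives

$$
\|\Pi\Phi_2^\top\|^2\le2\sum_{j\ge1}\sigma_{jk+1}^2\le\frac{2\tau}k\le2\delta, \tag{6}
$$

because $\sigma_{jk+1}^2$ is at most the mean squared singular value of the preceding block.

Write $\xi=\xi^*$. The operator $\mathrm{id}+\hat a$ is $1$-strongly monotone, so

$$
\|\xi\|\le\|\hat a(0)\|=\|\Pi e-\Pi(T(v)-T(v^*))\|\le\sqrt2R+\sqrt2\tau R\le3\tau R. \tag{7}
$$

**Step 3: the new error is close to one of the subspaces.** Put

$$
\tilde e=e+\Pi^\top\xi,\qquad e^+=T(v^*+\tilde e)-T(v^*).
$$

The equation for $\xi$ becomes

$$
\xi=\Pi(e^+-e). \tag{8}
$$

By (5) and (7), $\|\Phi_1\tilde e\|\le\|\Phi\tilde e\|\le\sqrt\tau R+3\sqrt2\,\tau^{3/2}R\le6\tau^{3/2}R$. Choose $u\in\mathcal N$ with $\|\Phi_1\tilde e-u\|\le\sqrt\delta R$. Let

$$
\zeta=h(\Phi v^*+\Phi\tilde e)-h(\Phi v^*+u).
$$

Since $h$ is $1$-Lipschitz, (6) gives

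$$
\|\zeta\|\le\|\Phi_1\tilde e-u\|+\|\Phi_2e\|+\|\Phi_2\Pi^\top\xi\|\le2\sqrt\delta\,(R+\|\xi\|).
$$

We can now write $e^+=w+w'$, where

$$
w=-b_u-\Phi_1^\top\zeta\in W_u,\qquad w'=-\Phi_2^\top\zeta.
$$

By (6) and $\|\Phi_2\|^2\le\delta$, both $\|w'\|$ and $\|\Pi w'\|$ are at most $3\delta(R+\|\xi\|)$.

Let $S=\|w\|+R$. Since $w-e\in W_u$, equation (8) yields $\|\xi\|\le\sqrt2S+3\delta(S+\|\xi\|)$. Therefore

$$
\|\xi\|\le2S,\qquad\|w'\|\le9\delta S,\qquad\|\Pi w'\|\le9\delta S. \tag{9}
$$

**Step 4: monotonicity.** Since $-T$ is monotone, $\langle e^+,\tilde e\rangle\le0$. Expanding with (8), we obtain

$$
0\ge\langle w,e\rangle+\langle\Pi w,\Pi(w-e)\rangle+\langle w',e\rangle+\langle\Pi w,\Pi w'\rangle+\langle\Pi w',\xi\rangle.
$$

Both $w$ and $e$ lie in $W_u$, so the first two terms sum to at least $\|w\|^2-\delta S^2$. By (9), the last three terms have absolute values at most $9\delta S^2$, $18\delta S^2$ and $18\delta S^2$. Hence $\|w\|^2\le46\delta S^2$.

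With $\delta=10^{-3}$, this gives $\|w\|\le0.22S$ and $S\le1.3R$. It follows that

$$
\|e^+\|\le0.229S\le R/3,\qquad\|\xi\|\le3R.
$$

**Step 5: inexact solutions.** If $\|\hat\xi-\xi\|\le\|\xi\|/(30\tau)$, then

$$
\|T(v+\Pi^\top\hat\xi)-T(v+\Pi^\top\xi)\|\le\|\Phi\|\,\|\Phi\Pi^\top\|\,\|\hat\xi-\xi\|\le\sqrt2\,\tau\cdot\frac{3R}{30\tau}\le\frac R6.
$$

Adding $\|e^+\|\le R/3$ proves part 2. ∎

## E Proof of Theorem 2

We first analyze one round. The letter $C$ denotes constants that do not depend on $C_2$.

**Number of sketches.** The quantity $1/(\gamma\mu)$ equals $\kappa/\tau_m$ at level $m$ and $2\beta$ at levels $0\le j<m$. In both cases it lies in $[1,2\kappa]$, so $KJ\le C\Lambda^2/(\gamma\mu)$. The number $n_j$ of sketches drawn at level $j$ is deterministic, and induction gives

$$
n_j\le\frac\kappa{\tau_j}(C\Lambda^2)^{m-j+1}. \tag{10}
$$

Let $p=1/(4\sum_jn_j)$. Then $\log(1/p)\le C\Lambda$. Every dimension $D$ in the recursion satisfies $\log D\le\log C_2+C\Lambda$. For a large absolute constant $C_2$, we therefore have $s_j\ge C_1\tau_j\log^5(2\tau_jD/p)$ at every level.

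**Correctness.** Suppose that a call at level $j\ge0$ receives an instance with $a(\cdot)=c+\Phi^\top h(\Phi\,\cdot)$. Put $\alpha=\gamma/(1+\gamma\lambda)$. The operator $-T$ is monotone and has a representation with matrix $\sqrt\alpha\,\Phi$ and $1$-Lipschitz map $u\mapsto\sqrt\alpha\,h(u/\sqrt\alpha)$. Since $\alpha\ell\le\tau_j$, it has size $\tau_j$.

Call a sketch *bad* if it is drawn in a call whose input is an instance and the conclusion of Theorem 1 fails for it. Each sketch is drawn after its $T$ and $v$ are determined. Its conditional probability of being bad is thus at most $p$. With probability at least $3/4$, the round contains no bad sketch.

On this event, we claim that every call whose input is an instance multiplies the distance to its solution by at most $\theta$. We use induction on $j$.

At level $-1$, the operator is $1$-strongly monotone and $3$-Lipschitz, because $2\tau_0=2$. Each step multiplies the squared distance by at most $1-2/9+9/81=8/9$. This proves the claim for $j=-1$.

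At level $j\ge0$, part 1 of Theorem 1 shows that each recursive input is an instance. The recursive call starts from $0$, so the induction hypothesis gives

$$
\|\hat\xi-\xi^*\|\le\theta\|\xi^*\|\le\frac{\|\xi^*\|}{30\tau_j}.
$$

By part 2, each inner step at least halves $\|v-v^*\|$. Since $2^{-J}\le\gamma\mu/8$, Lemma 2 applies to each outer step. Finally, $(1-\gamma\mu/4)^K\le\theta$. This proves the claim.

On the same event, the output $z$ of the top call satisfies

$$
\|g(z)\|\le(\lambda+\ell)\theta\|z^t-z^*\|\le(1+\kappa)\theta\|g(z^t)\|\le\frac{\|g(z^t)\|}{15}.
$$

A round never increases $\|g\|$, so

$$
\mathbb E\big[\|g(z^{t+1})\|^2\mid z^t\big]\le\Big(\frac14+\frac1{225}\Big)\|g(z^t)\|^2\le\frac12\|g(z^t)\|^2.
$$

The stated rate follows from $\mu\|z-z^*\|\le\|g(z)\|\le(1+\kappa)\mu\|z-z^*\|$.

**Running time.** We store each operator through a constant vector, an $N\times D$ matrix, and a map of the form $u\mapsto\omega h(u_0+u/\omega)$. Here $h$ is the original map of Lemma 1, $u_0\in\mathbb R^N$ and $\omega>0$. Rescaling and sketching preserve this form. One evaluation in dimension $D$ therefore costs $O(nD)$. Forming $\hat a$ costs $O(n(D\log(2D)+s_j))$, since we apply $\Pi$ to each of the $N$ rows.

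Excluding its recursive call, an inner step costs $O(nd\Lambda^5)$ at level $m$ and $O(n\beta\tau_j\Lambda^6)$ at level $0\le j<m$. Each of the $n_0$ calls at level $-1$ costs $O(n\Lambda^6)$. By (10), the total is

$$
O\Big(n\Big(\frac{\kappa d}{\tau_m}+\beta\kappa\Big)(m+1)\Lambda^6(C\Lambda^2)^{m+1}\Big).
$$

Here $\kappa d/\tau_m=\max\{d,\kappa\}$. Also $\log\beta\le\Lambda/m\le\sqrt{\Lambda\log\Lambda}$ and $m\log\Lambda=O(\sqrt{\Lambda\log\Lambda})$. A round thus costs $n(d+\kappa)\chi$. Guarantee (4) needs $O(\Lambda+\log(1/\epsilon))$ rounds, and the extra factor $\Lambda$ is absorbed into $\chi$. ∎

## F Proof of Corollary 1

If $\min\{n,d\}\ge\sqrt\kappa$, then $n(d+\kappa)\le2nd\sqrt\kappa$ and Theorem 2 applies.

Otherwise, restrict $g$ to the span of $c$ and the rows of $\Phi$. This subspace is invariant under $g$, so it contains $z^*$. Its dimension is $D=O(\min\{n,d\})$. Passing to an orthonormal basis costs $O(nd\min\{n,d\})$. Projecting $z^0$ onto the subspace does not increase its error.

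We use the following result of [20]. Given a separation oracle for a convex set in a $D$-dimensional box of radius $R$, one can find a point of the set or certify that it contains no ball of radius $\varrho$. The expected cost is $O(D\log(DR/\varrho))$ oracle calls and $D^3\log^{O(1)}(DR/\varrho)$ further operations.

Let $G>0$ be the value of $\|g\|$ at the current point, and put $\hat L=\lambda+\ell$. Take the set to be the ball around $z^*$ of radius $\varrho=\mu G/(4\hat L^2)$. It lies within distance $2G/\mu$ of the current point, and $\|g\|\le G/4$ on it.

Stop as soon as a query $z$ has $\|g(z)\|\le G/2$. At any other query, every $z'$ in the ball satisfies

$$
\langle g(z),z-z'\rangle\ge\mu\|z-z^*\|^2-\varrho\|g(z)\|\ge\|g(z)\|\Big(\frac{\mu\|g(z)\|}{\hat L^2}-\varrho\Big)>0.
$$

Thus $g(z)$ gives a separating hyperplane, and the method must end at a point with $\|g\|\le G/2$. This takes expected time $(nD^2+D^3)\Lambda^{O(1)}\le nd\sqrt\kappa\,\chi$. Repeating $O(\Lambda+\log(1/\epsilon))$ times gives (4). ∎

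## G Proof of Theorem 3

Here $g(z)=\lambda z+c+Qz$, where $Q=\frac1n\sum_iU_iH_iU_i^\top$ is monotone and $\|H_i\|\le L$. Let $k=\lceil(\kappa^2/n)^{1/3}\rceil$. If $k\ge\min\{n,d\}$, a direct solve in the subspace of Appendix F costs $O(ndk)$, which is within the bound. Assume that $k<\min\{n,d\}$.

**Splitting the matrix.** In $O(ndk)$ time, Frequent Directions [21] computes $Y\in\mathbb R^{k\times d}$ with

$$
\|\Phi^\top\Phi-Y^\top Y\|\le2\|\Phi\|_F^2/k\le\sigma\triangleq2\ell/k.
$$

Let $P$ be the orthogonal projector onto $\ker Y$. Then $\|\Phi P\|^2\le\sigma$. Put $Q_1=PQP$ and $Q_0=Q-Q_1$. We have $\|Q_1\|\le\sigma$. The matrix $Q_0$ has rank at most $2k$, and its factors can be computed in $O(ndk)$ time.

Let $\hat Q_1$ be the average of $PU_iH_iU_i^\top P$ over $k$ independent uniform indices. It is unbiased for $Q_1$, it can be applied in $O(kd)$ time, and

$$
\mathbb E\|(\hat Q_1-Q_1)w\|^2\le\frac Lk\|\Phi Pw\|^2\le\sigma^2\|w\|^2. \tag{11}
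$$

**One proximal step.** Set $\nu=\max\{\mu,\sigma\sqrt{k/n}\}$, $\alpha=\nu/(32\sigma^2)$ and $t=\alpha\nu=32\alpha^2\sigma^2$. We approximate the solution $v^*$ of $g(v)+\nu(v-z)=0$. An epoch starts at a snapshot $\tilde v$ and, with a fresh $\hat Q_1$ each time, iterates

$$
v^+=v-\alpha\big[\nu(v^+-z)+\lambda v^++c+Q_0v^++Q_1\tilde v+\hat Q_1(v-\tilde v)\big].
$$

The symmetric part of $I+\alpha((\nu+\lambda)I+Q_0)$ is at least $(1+t-\sqrt{t/32})I\succ0$, so $v^+$ is well defined. After $O(dk^2)$ preprocessing, the Woodbury identity computes it in $O(kd)$ time.

Let $e$, $e^+$ and $\tilde e$ be the errors of $v$, $v^+$ and $\tilde v$ relative to $v^*$. With $\zeta=(\hat Q_1-Q_1)(v-\tilde v)$, we have

$$
e^+-e=-\alpha\big[((\nu+\lambda)I+Q)e^++Q_1(e-e^+)+\zeta\big].
$$

Taking the inner product with $2e^+$ gives

$$
(1+2t)\|e^+\|^2+\|e^+-e\|^2\le\|e\|^2+2\alpha\big(\sigma\|e^+\|+\|\zeta\|\big)\|e^+-e\|-2\alpha\langle\zeta,e\rangle.
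$$

The middle term on the right is at most $\|e^+-e\|^2+2\alpha^2\sigma^2\|e^+\|^2+2\alpha^2\|\zeta\|^2$. Taking expectations and using (11), we obtain

$$
\Big(1+\frac{31t}{16}\Big)\mathbb E\|e^+\|^2\le\Big(1+\frac t8\Big)\|e\|^2+\frac t8\|\tilde e\|^2.
$$

The fixed point of this recursion is $\frac2{29}\|\tilde e\|^2$. Hence $O(1+1/t)=O(n/k)$ steps give $\mathbb E\|e\|^2\le\frac14\|\tilde e\|^2$. An epoch costs $O(nd)$, including the computation of $Q_1\tilde v$.

**Total cost.** Apply Lemma 2 with $\gamma=1/\nu$. Starting from $\tilde v=z$, each proximal step needs $O(\log(2\nu/\mu))$ epochs. We need $O((\nu/\mu)\log(1/\epsilon))$ proximal steps, and $\nu/\mu\le1+2\kappa/\sqrt{nk}$. The total time is

$$
O\Big(ndk+nd\Big(1+\frac\kappa{\sqrt{nk}}\Big)\log(2\kappa)\log\frac1\epsilon\Big).
$$

The choice of $k$ gives the result. ∎

## H Proof of Theorem 4

The hypotheses imply $\mu\|w\|^2\le\|w\|_M^2$ for all $w$, so $d\le\kappa$. Take $\Phi=M^{1/2}$ and $h(u)=M^{-1/2}g(M^{-1/2}u)$. Then $h$ is $1$-Lipschitz, and $(g,\kappa\mu,0,\mu)$ is an instance. The correctness argument of Appendix E uses only the existence of this representation, so it applies unchanged.

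By induction, every operator passed to Algorithm 1 in dimension $D$ has the form

$$
\xi\mapsto c'+\alpha'Z^\top g(z'+Z\xi).
$$

The algorithm knows $c'$, $\alpha'$, $z'$ and $Z\in\mathbb R^{d\times D}$. One evaluation therefore takes $D$ scalar queries, and forming the next operator takes none. The count in Appendix E, with $n$ replaced by $1$, gives $(d+\kappa)\chi\log(1/\epsilon)=\kappa^{1+o(1)}\log(1/\epsilon)$ queries. ∎

## I Proof of Corollary 2

Put $\mu=\epsilon/(2R)$ and $g_\mu(z)=g(z)+\mu(z-z^0)$. This is the gradient operator of a problem of the form (1) with $\lambda=\mu$ and $\kappa=2rLR/\epsilon\ge2$. Let $z_\mu$ be its zero, and let $z^*$ be a zero of $g$ with $\|z^0-z^*\|\le R$. Monotonicity gives

$$
0\le\langle g(z_\mu),z_\mu-z^*\rangle=-\mu\langle z_\mu-z^0,z_\mu-z^*\rangle.
$$

Hence $\|z_\mu-z^0\|\le R$ and $\|g(z_\mu)\|\le\epsilon/2$. Theorem 2 with accuracy $\kappa^{-2}$ returns $z$ with $\mathbb E\|z-z_\mu\|\le R/\kappa$, in time $n(d+\kappa)^{1+o(1)}$. Since $g$ is $rL$-Lipschitz,

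$$
\mathbb E\|\nabla f(z)\|=\mathbb E\|g(z)\|\le\frac\epsilon2+\frac{rLR}\kappa=\epsilon.\qquad∎
$$
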